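# Finding Probably Better Configurations under Unknown and Unequal Variances: The Instance-Wise Sample Size up to Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Osogami and Itoko gave an algorithm that, with probability at least $1-\alpha$, either finds one of $k$ simulated configurations that is better than a standard or correctly reports that none is better by $\delta$. In their model the samples are independent and normal, and all means and variances are unknown. For $\alpha\le 1/4$, we determine up to absolute constants the least expected number of samples that this guarantee requires on each instance, averaged over relabelings of the candidates. The means and the positive variances are arbitrary. The answer is not determined by the standardized gaps, even approximately: for fixed $\alpha$, changing each standard deviation by a bounded factor can change it by a factor of order $k$. The optimum is attained, up to a constant, by an algorithm that receives a correct unlabeled forecast of the instance and stays valid when the forecast is wrong. Without a forecast, a loss of order $k/\log(1/\alpha)$ is unavoidable on some instance, but $O(\log(1/\alpha)\sum_i(1+\sigma_i^2/\delta^2))$ expected samples always suffice.

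**Keywords:** Simulation, Local search, Ranking and selection, Unknown variances, Instance optimality.

## 1. INTRODUCTION

### Motivation

Each step of a local search over system configurations asks whether some neighbor, or *candidate*, improves on the current configuration, the *standard*. When performance can only be simulated, this question takes most of the running time. Osogami and Itoko [14] formulated the guarantee that such a step should have. Their main theorem shows that a two-stage algorithm, **Basic**, provides it for normal samples with unknown and unequal variances.

That theorem does not say how many samples the guarantee requires. **Basic** assigns to each solution a sample size proportional to its sample variance, with a multiplier that grows at least like $\log k$. A good algorithm should discard poor candidates early, and it should inspect only a few candidates when many are better.

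Unknown variances add a further possibility. Two candidates with nearly equal means may be easy to tell apart by their variances. Our goal is a formula that accounts for all of these effects on every instance.

### Related work

Nelson and Goldsman [13] select the best solution while protecting a standard. The weaker goal of [14] appears in the bandit literature as *1-identification*, where the mean of the standard and the noise level are known. Degenne and Koolen [5] find the optimal sample size as $\alpha\to0$ on a fixed instance. Katz-Samuels and Jamieson [10] show how to profit from many good candidates by sampling random subsets.

The closest work on this goal is by Li and Cheung [12]. For a known standard and known unit variances, they prove instance-wise bounds that match up to polylogarithmic factors. Their bounds are functions of the gaps between the means. Section 5.2 shows that in the model of [14] no formula of this kind is accurate within a factor $o(k)$.

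For selecting the *best* solution, Chen and Li [3] proposed the benchmark that we use. Following progress by Chen, Li and Qiao [4], it was determined up to constants for unit variances by Aronow, Kallus and Lopatto [1] and by Yao, Zhao and Zhou [17]. Jourdan, Degenne and Kaufmann [9] treat unknown variances as $\alpha\to0$. For selecting a *nearly best* solution, median elimination [6] avoids the factor $\log k$ under a common known noise bound. With unequal known variances, Zhou and Tian [18] show that the worst case contains an additional entropy term.

We borrow several ideas. Arguments that exchange two candidates appear in [15, 12]. The simultaneous change of two candidates in Lemma 2, and the counting of ranges of sample sizes, come from [1, 17], which build on [4]. So does the plan of running tuned trials alongside a fallback algorithm. Our test with decreasing thresholds follows Grossman and Moshkovitz [7].

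### Summary of contributions

Our primary contribution is a formula for the instance-wise optimal sample size in the full model of [14], tight up to absolute constants. The formula treats each pair of a mean and a standard deviation as a point of the hyperbolic plane. The main difficulty is in the lower bound. When there are many better candidates, any given candidate is examined closely only with small probability, and this probability varies over the plane. We develop changes of measure whose loss does not depend on that probability. (See Section 2.)

We then give an algorithm, **Sweep**, that needs no prior information and, like **Basic**, visits each solution at most twice. Its sample size has neither the factor $\log k$ nor an entropy term. It is worst-case optimal up to a constant for every list of variances whose average is at least $\delta^2$. (See Section 3.)

A second algorithm, **Guided**, attains the formula when it is given the instance up to the labels of the candidates. When this forecast is wrong, it remains valid and keeps the sample bound of **Sweep**. (See Section 4.)

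Finally, we evaluate the formula on examples and prove that no single algorithm attains it on all instances. (See Section 5.)

## 2. OPTIMAL SAMPLE SIZE AND ITS FORMULA

Let $\pi_0$ be the standard and let $\pi_1,\dots,\pi_k$ be the candidates, which we often name by their indices. All samples are independent, and those of $\pi_i$ are normal with parameter $\theta_i=(\mu_i,\sigma_i)$, where $\sigma_i>0$. An *instance* is a list $I=(\theta_0,\dots,\theta_k)$. Let $d_i=\mu_i-\mu_0$, let $\mathcal B=\{i: d_i>0\}$ be the set of better candidates, and let $\pi_b$ be a candidate with the largest mean.

An algorithm may be sequential and randomized. It takes $N_i$ samples from $\pi_i$ and $N$ samples in total, and it selects a solution $\pi$. We call it *valid* if it has the properties of [14, Theorem 1] on every instance:

$$\Pr(\pi=\pi_0)\ge1-\alpha\quad\text{if } d_b\le0, \tag{1}$$
$$\Pr(\pi\in\mathcal B)\ge1-\alpha\quad\text{if } d_b\ge\delta, \tag{2}$$
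$$\Pr(\pi\in\mathcal B\cup\{\pi_0\})\ge1-\alpha\quad\text{if } 0<d_b<\delta. \tag{3}$$

Let $\mathrm{Opt}(I)$ be the infimum, over valid algorithms, of $\mathbb E[N]$ averaged over the $k!$ relabelings of the candidates of $I$. Throughout, $C$ denotes a positive absolute constant that may change between occurrences, while $A,A_1,A_2,A_3$ are fixed absolute constants.

**THEOREM 1.** *For all $k\ge1$, $\delta>0$ and $0<\alpha\le1/4$, and for every instance $I$,*
$$\Phi(I)/C\le \mathrm{Opt}(I)\le C\,\Phi(I),$$
*where $\Phi(I)$ is defined by (10).*

We assume $0<\alpha\le1/4$ from now on. Section 2.1 defines $\Phi$, and Section 2.2 proves the lower bound. The upper bound is part of Theorem 3.

### 2.1 The formula

#### 2.1.1 Distance between solutions

For $\theta=(\mu,\sigma)$ and $\theta'=(\mu',\sigma')$, define $\rho(\theta,\theta')$ by
$$\cosh\rho(\theta,\theta')=1+\frac{(\mu-\mu')^2+(\sigma-\sigma')^2}{2\sigma\sigma'}. \tag{4}$$
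This is the metric of the hyperbolic half-plane, whose connection with the normal family is classical [2]. It is invariant under a common affine change of the samples. Also, $\rho\ge|\log(\sigma/\sigma')|$, and $\rho\le|\mu-\mu'|/\sigma$ when $\sigma=\sigma'$.

Let $\psi(y)=\log\cosh y$ and $J(z)=\psi(\operatorname{arsinh}z)=\frac12\log(1+z^2)$. Concavity of $\tanh$ and $\operatorname{arsinh}$ on $[0,\infty)$ gives
$$\psi(y/a)\ge\psi(y)/a^2,\qquad \operatorname{arsinh}(z/a)\ge(\operatorname{arsinh}z)/a\qquad(a\ge1,\ y,z\ge0). \tag{5}$$

The signed distance from $\theta$ to the line of parameters with mean $h$ is
$$D_h(\theta)=\operatorname{arsinh}((\mu-h)/\sigma),$$
so $D_h$ is 1-Lipschitz. The nearest point of that line is $\theta'=(h,\sqrt{\sigma^2+(\mu-h)^2})$, and the Kullback–Leibler divergence to it is $\mathrm{KL}(\theta\|\theta')=J(|\mu-h|/\sigma)$. To *move a solution to mean $h$* is to replace its parameter by this point.

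#### 2.1.2 Screening cost

A *target* is a pair $(o,\ell)$, where $o$ is a point of the half-plane and $\ell\in\{0,1,\dots,\infty\}$. For a family $\mathcal T$ of targets, the *screening cost* $\Gamma(\mathcal T)$ is the minimum of $\sum_{i=1}^k\tau_i$ subject to $\tau_i\ge1$ and
$$\sum_{r=1}^{\ell}\ \max_{i:\ \rho(\theta_i,o)\le2^{-r}}\exp(-\tau_i4^{-r})\le\frac1e\qquad\text{for all }(o,\ell)\in\mathcal T. \tag{6}$$
Here $i$ ranges over the candidates, and an empty maximum is zero. This is a convex program.

Intuitively, a candidate that looks like $\theta_i$ is sampled $\tau_i$ times. Constraint (6) limits the chance that a candidate at $o$ is mistaken for another one at any resolution down to $2^{-\ell}$.

The *level* of candidate $i$ for $(o,\ell)$ is the largest $r$ with $1\le r\le\ell$ and $\rho(\theta_i,o)\le2^{-r}$. It is $0$ if there is no such $r$. Every feasible $\tau$ satisfies
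$$\tau_i\ge4^{r}\quad\text{if candidate $i$ has level $r$ for some target in }\mathcal T. \tag{7}$$

#### 2.1.3 Costs of the two kinds of answer

Let $\mathcal T_0$ consist of all $(o,\infty)$ such that $o$ has mean at least $\mu_0+\delta$. If $d_b<\delta$, the cost of selecting the standard is
$$\Phi_0=\left(\frac1{J((\delta-d_b)/\sigma_0)}+\sum_{i=1}^k\frac1{J((\delta-d_i)/\sigma_i)}\right)\log\frac1\alpha+\Gamma(\mathcal T_0). \tag{8}$$
Otherwise, let $\Phi_0=\infty$.

For $j\in\mathcal B$, let $\ell_j$ be the least integer $r\ge0$ with $2^{-r}\le d_j/\sigma_j$. For a nonempty $\mathcal M\subseteq\mathcal B$, let $\mathcal T_{\mathcal M}=\{(\theta_j,\ell_j):j\in\mathcal M\}$. The cost of a search aimed at $\mathcal M$ is
$$\Phi_{\mathcal M}=\max_{j\in\mathcal M}\frac{\log(1/\alpha)}{J(d_j/\max\{\sigma_j,\sigma_0\})}+\frac{\Gamma(\mathcal T_{\mathcal M})}{|\mathcal M|}. \tag{9}$$
Finally,
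$$\Phi(I)=\min\Big\{\Phi_0,\ \min_{\emptyset\ne\mathcal M\subseteq\mathcal B}\Phi_{\mathcal M}\Big\}. \tag{10}$$
Note that $1\le\Phi(I)<\infty$.

### 2.2 Proof of Theorem 1 (lower bound)

Take a valid algorithm and precede it by a uniformly random relabeling of the candidates. The result is valid and *symmetric*: relabeling the instance merely relabels the law of the run. Its expected sample size $\bar N$ on $I$ is the average that we must bound. We may assume $\bar N<\infty$. We regard the samples of each solution as an infinite list drawn in advance.

Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. For another instance $I'$ and an event $F$ determined by the finished run, [11, Lemma 1] gives
$$\sum_{i=0}^k\mathbb E[N_i]\,\mathrm{KL}(\theta_i\|\theta_i')\ge\mathrm{kl}(\Pr(F),{\Pr}'(F)). \tag{11}$$
If the run need not finish under $I'$, apply the inequality to a truncated run and take a limit. We also use $\mathrm{kl}(0.3,\alpha)\ge\log(1/\alpha)/C$.

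For integers $t\ge1$, define the nonincreasing function
$$u_i(t)=\mathbb E\big[\min\{1,N_i/t\}^2\big].$$
It is a smoothed probability that $\pi_i$ receives $t$ samples. The next lemma controls it within multiplicative factors, however small it is.

**LEMMA 1.** *Consider a symmetric algorithm with $\mathbb E[N]<\infty$ on $I$. Let $\rho(\theta_i,\theta')\le\Delta\le1$ for a candidate $i$, and let $G=\exp(A(1+\Delta^2t))$.*

*(a) Outside an event of probability at most $2u_i(t)$, we have $N_i<t$, and the likelihood ratio of $\theta'$ to $\theta_i$ on the samples taken from $\pi_i$ is at least $1/G$.*

*(b) Replacing $\theta_i$ by $\theta'$ multiplies $u_i(t)$ by at most $2G$.*

*(c) If $\theta'=\theta_j$ for a candidate $j$, then $u_j(t)\le8G\,u_i(t)$. Moreover, $u_j(1)\le2u_i(1)$ for any two candidates, at any distance.*

Let $\lambda$ range over $1,\frac12,\frac14,\dots$. Say that $\mathcal T$ is *$\lambda$-explored* if both of the following hold:

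- $u_i(1)\ge\lambda$ for every candidate $i$;
- $u_i(4^r)\ge\lambda$ whenever $(o,\ell)\in\mathcal T$, $1\le r\le\ell$ and $\rho(\theta_i,o)\le2^{-r}$.

**LEMMA 2.** *Consider a symmetric algorithm with $\mathbb E[N]<\infty$ on $I$. Suppose that $\mathcal T^{(\lambda)}$ is $\lambda$-explored for each $\lambda$ in some set. Then, summing over that set,*
$$\sum_\lambda\lambda\,\Gamma(\mathcal T^{(\lambda)})\le C\,\mathbb E[N].$$

Both lemmas are proved in the appendix. By (1)–(3), $\Pr(\pi\in\mathcal B\cup\{\pi_0\})\ge3/4$. Hence at least one of the following cases holds.

**Case 1: $\Pr(\pi=\pi_0)\ge0.3$.** Then $d_b<\delta$ by (2). Moving candidate $i$ to mean $\mu_0+\delta$ makes $\pi_0$ a wrong answer. So does moving the standard to mean $\mu_b-\delta$. Applying (11) to each of these $k+1$ changes and adding, we see that the first term of (8) is at most $C\bar N$.

We next show that $\mathcal T_0$ is $\lambda$-explored for an absolute constant $\lambda$. The probability of $\{\pi=\pi_0,N_i=0\}$ does not depend on $\theta_i$, so it is at most $\alpha$. Thus $u_i(1)\ge0.05$.

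Now let $(o,\infty)\in\mathcal T_0$ and $\rho(\theta_i,o)\le2^{-r}$. The event $\{\pi=\pi_0,\ N_i\le\epsilon4^r\}$ depends on the list of $\pi_i$ only through its first $\lfloor\epsilon4^r\rfloor$ entries. Replacing $\theta_i$ by $o$ changes the law of these entries by a divergence of at most $C\epsilon$, by (16) in the appendix. After the replacement, the event has probability at most $1/4$. For a small absolute $\epsilon$, Pinsker's inequality therefore bounds its original probability by $0.26$. Hence $u_i(4^r)\ge0.04\epsilon^2$.

Lemma 2 now gives $\Gamma(\mathcal T_0)\le C\bar N$, and so $\Phi_0\le C\bar N$.

**Case 2: $\Pr(\pi\in\mathcal B)\ge0.45$.** On the event $N=0$, the behavior of the algorithm does not depend on the instance. Selecting $\pi_0$ is an error on some instance, and so is not selecting it. Thus $\Pr(N=0)\le2\alpha$, and $\bar N\ge1/2$. Let
$$\eta=\mathrm{kl}(0.3,\alpha)/\bar N,\qquad \mathcal G=\{j\in\mathcal B: J(d_j/\max\{\sigma_j,\sigma_0\})\ge\eta\}.$$

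Move every $j\in\mathcal B\setminus\mathcal G$ with $\sigma_j\ge\sigma_0$ to mean $\mu_0$. If $\mathcal B\setminus\mathcal G$ has other members, also move the standard to the largest of their means. Each move has divergence less than $\eta$, and afterwards no member of $\mathcal B\setminus\mathcal G$ is better than the standard. By (11), $\Pr(\pi\in\mathcal B\setminus\mathcal G)<0.3$. Therefore $\Pr(\pi\in\mathcal G)\ge0.15$. Also, the first term of (9) is at most $C\bar N$ for every nonempty $\mathcal M\subseteq\mathcal G$.

Since $J(z)\le z^2/2$, we have $4^{\ell_j}\le\max\{1,2/\eta\}\le C\bar N$ for $j\in\mathcal G$. Modify the algorithm so that it takes $\max_{j\in\mathcal G}4^{\ell_j}$ further samples from whichever candidate it selects. The modified algorithm is symmetric, has expected sample size at most $C\bar N$, and satisfies
$$\sum_{j\in\mathcal G}u_j(4^{\ell_j})\ge0.15.$$

Let $K=8e^{2A}$ and $\mathcal M_\lambda=\{j\in\mathcal G:u_j(4^{\ell_j})\ge K\lambda\}$. By Lemma 1(c) and monotonicity of $u_j$, the family $\mathcal T_{\mathcal M_\lambda}$ is $\lambda$-explored whenever $\mathcal M_\lambda\ne\emptyset$. Summing over these $\lambda$ gives
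$$\sum_\lambda\lambda\,\Gamma(\mathcal T_{\mathcal M_\lambda})\le C\bar N,\qquad\sum_\lambda\lambda\,|\mathcal M_\lambda|\ge\frac{0.15}{K}.$$
The first inequality is Lemma 2. The second holds because, for $0\le y\le1$, the values $\lambda\le y$ add up to at least $y$. Thus some $\mathcal M=\mathcal M_\lambda$ has $\Gamma(\mathcal T_{\mathcal M})/|\mathcal M|\le C\bar N$, and $\Phi_{\mathcal M}\le C\bar N$. ∎

## 3. SWEEP ALGORITHM

**Basic** samples every candidate as accurately as would be needed to select it. **Sweep** pays for that accuracy, in effect, only for the candidate that it selects. We say that an algorithm *errs* if it selects a candidate outside $\mathcal B$, or selects $\pi_0$ although $d_b\ge\delta$. An algorithm that stops almost surely and errs with probability at most $\alpha$ is valid.

**THEOREM 2.** *On every instance, **Sweep** errs with probability at most $\alpha/2$, and*
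$$\mathbb E[N]\le C\log\frac1\alpha\ \sum_{i=0}^k\Big(1+\frac{\sigma_i^2}{\delta^2}\Big). \tag{12}$$
*If all means are equal and the average of $\sigma_0^2,\dots,\sigma_k^2$ is at least $\delta^2$, then the right-hand side of (12) is at most $C\,\mathrm{Opt}(I)$.*

### 3.1 Ladder test and the algorithm

An *$(\epsilon,\beta)$-estimate* of a quantity $\phi$ is computed from fresh samples and differs from $\phi$ by $\epsilon$ or more with probability at most $\beta$. The test in Figure 1 uses such estimates to separate $\phi\le0$ from $\phi\ge1$. Let $\epsilon_l=1/(16l^2)$ and $c_l=1-2(\epsilon_1+\dots+\epsilon_{l-1})-\epsilon_l$.

> **Steps $l=1,\dots,L$:** Compute an $(\epsilon_l,\gamma4^{-l})$-estimate of $\phi$. If it is below $c_l$, reject and exit.
>
> **Step $L+1$:** Compute a $(1/4,\beta)$-estimate of $\phi$. Accept if it is at least $1/4$, and reject otherwise.

**Figure 1: The test Ladder$(\phi,L,\gamma,\beta)$**

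**LEMMA 3.** *Let $\gamma,\beta\le1/4$. If $\phi\le0$, Ladder accepts with probability at most $\beta$. If $\phi\ge1$, it rejects with probability at most $\gamma+\beta$. Suppose that each step $l\le L+1$ takes at most $B2^l$ samples in expectation. Then, for any value of $\phi$, Ladder takes at most $4B+8B2^L\Pr(\text{accept})$ samples in expectation.*

We estimate a mean by the method of Stein [16]. Let $x=\log(1/\beta)\ge1$ and $\nu=\lceil2x\rceil$. Compute the sample variance $S^2$ of $\nu+1$ samples, and then average $\lceil4S^2x/\epsilon^2\rceil$ new samples. A standard normal $Z$ satisfies $\Pr(|Z|\ge z)\le e^{-z^2/2}$. Hence the error reaches $\epsilon$ with probability at most
$$\mathbb E\big[e^{-2xS^2/\sigma^2}\big]=(1+4x/\nu)^{-\nu/2}\le\beta.$$
The expected number of samples is at most $C(1+\sigma^2/\epsilon^2)\log(1/\beta)$. Figure 2 uses these estimates throughout Stage 2.

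> **Stage 1:** Take five samples from each candidate and compute the sample variance $S_i^2$. Let $\hat q_i=1+S_i^2/\delta^2$ and $R_i=\sum_{j=1}^k\hat q_j/\hat q_i$.
>
> **Stage 2:** Compute a $(\delta/4,\alpha/8)$-estimate $\hat\mu_0$ of $\mu_0$. For each candidate $i$, in any order, run Ladder with
> $$\phi=\frac{\mu_i-\hat\mu_0-\delta/4}{\delta/2},\quad L=\lceil\log_2\log(eR_i)\rceil,\quad\gamma=\frac\alpha8,\quad\beta=\frac{\alpha}{8R_i}.$$
> Select the first candidate that is accepted. If none is accepted, select $\pi_0$.

**Figure 2: The algorithm Sweep**

### 3.2 Proof of Theorem 2

Except with probability $\alpha/8$, we have $|\hat\mu_0-\mu_0|<\delta/4$. In that case $d_i\le0$ implies $\phi\le0$, and $d_i\ge\delta$ implies $\phi\ge1$. Since $\sum_i1/R_i=1$, Lemma 3 bounds the probability of accepting a candidate outside $\mathcal B$ by $\alpha/8$. If $d_b\ge\delta$, then $\pi_b$ is rejected with probability at most $\alpha/4$. The total is at most $\alpha/2$.

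Let $q_i=1+\sigma_i^2/\delta^2$ and $q=\sum_{i=1}^kq_i$. Condition on Stage 1 and on $\hat\mu_0$. Lemma 3 applies to candidate $i$ with $B=Cq_i\log(1/\alpha)$, because $l^5\le C2^l$. At most one candidate is accepted, so
$$\mathbb E[N]\le C\log\frac1\alpha\,\Big(q_0+q+\mathbb E\big[\max_{i\ge1}q_i\log(eR_i)\big]\Big).$$

With five samples, $\mathbb E[1/S_i^2]=2/\sigma_i^2$. Thus $\mathbb E[1/\hat q_i]\le\min\{1,2\delta^2/\sigma_i^2\}\le3/q_i$, and independence gives $\mathbb E[R_i]\le3q/q_i$. Since $\log^2(eR)\le2R$ for $R\ge1$,
$$\mathbb E\big[\max_{i\ge1}q_i\log(eR_i)\big]\le\Big(2\sum_{i=1}^kq_i^2\,\mathbb E[R_i]\Big)^{1/2}\le\sqrt6\,q.$$
This proves (12).

When all means are equal, $\Phi=\Phi_0\ge2\log(1/\alpha)\sum_{i=0}^k\sigma_i^2/\delta^2$. The last claim follows from Section 2.2. ∎

## 4. GUIDED ALGORITHM

**Guided** receives an instance $I$ as a *forecast*. It is not told which actual candidate corresponds to which entry of $I$.

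**THEOREM 3.** *For every forecast $I$, **Guided** is valid and satisfies (12) on every actual instance. On every relabeling of $I$, it also satisfies $\mathbb E[N]\le C\Phi(I)$.*

In this section, $\theta_i,\mu_i,\sigma_i,d_i$ and $\Phi$ refer to the forecast. Choose a term that attains the minimum in (10). Let $\mathcal T$ be its family of targets, and let $\tau$ attain $\Gamma(\mathcal T)$.

We construct a *forecast procedure* that errs with probability at most $\alpha/2$ on every instance, and takes at most $C\Phi$ expected samples when the forecast is right. It need not stop when the forecast is wrong. **Guided** gives samples alternately to this procedure and to an independent run of **Sweep**, and returns the first answer. Theorem 3 then follows from Theorem 2.

### 4.1 Matching a candidate to the forecast

Let $\hat\theta$ be the maximum likelihood estimate of $(\mu,\sigma)$ from $n$ fresh samples.

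**LEMMA 4.** *For $n\ge2$, $y>0$ and any true parameter $\theta$,*
$$\Pr(\rho(\hat\theta,\theta)\ge y)\le A_1e^{-(n-1)\psi(y)}.$$

Thus $1+\lceil\log(A_1/\beta)/\psi(y)\rceil$ samples *locate* a solution within distance $y$, except with probability $\beta$.

The subroutine in Figure 3 uses a number $\kappa\ge1$ and radii $y_i>0$, which we specify below. Let $T_i=\tau_i+\kappa/\psi(y_i)$, and let $A_2$ be a sufficiently large integer.

> For $t=1,2,4,\dots$: Compute $\hat\theta$ from $A_2t+1$ fresh samples of the given candidate. If some $i\ge1$ has $T_i\le t$ and $\rho(\hat\theta,\theta_i)<y_i/2$, return the least such $i$.

**Figure 3: The subroutine Match**

**LEMMA 5.** *(a) If the true parameter of the candidate is $\theta_i$, Match takes at most $CT_i$ samples in expectation.*

*(b) Let the true parameter be any $\theta$. Fix a target in $\mathcal T$, and let $r_i$ be the level of $i$ for it. Let $\mathcal D$ be a set of indices with $\rho(\theta_i,\theta)\ge\max\{y_i,2^{-r_i}/8\}$ for all $i\in\mathcal D$. Then Match returns an index in $\mathcal D$ with probability at most $e^{-\kappa}/100$.*

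The forecast procedure starts by checking the standard. Let $g=\delta-d_b$ if the chosen term is $\Phi_0$, and let $g=\min_{j\in\mathcal M}d_j$ if it is $\Phi_{\mathcal M}$. Put $y=\frac12\operatorname{arsinh}(g/(2\sigma_0))$. For $n=1,2,\dots$, locate the standard within $y$ with error probability $\alpha2^{-n-2}$. Proceed as soon as an estimate is within $y$ of $\theta_0$.

If the true mean of the standard differs from $\mu_0$ by more than $g/2$, its parameter is more than $2y$ away from $\theta_0$. The check is then passed with probability at most $\alpha/4$. In bounding the remaining error by $\alpha/4$, we may therefore assume that this mean is within $g/2$ of $\mu_0$.

If the forecast is right, each trial passes with probability at least $1/2$. By (5), the check then takes at most $C(1+\log(1/\alpha)/J(g/\sigma_0))\le C\Phi$ expected samples.

### 4.2 Proof of Theorem 3 (selecting the standard)

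Suppose that the chosen term is $\Phi_0$. Let $F$ be the set of parameters with mean at least $\mu_0+\delta-g/2$. Let $y_i$ be the distance from $\theta_i$ to $F$, and let $\kappa=\log(1/\alpha)$. After the check, run Match on each candidate in turn. Select $\pi_0$ when all $k$ runs have returned.

By (5), $\psi(y_i)\ge J((\delta-d_i)/\sigma_i)/4$. Hence $\sum_iT_i\le4\Phi_0$, and Lemma 5(a) gives the sample bound.

Selecting $\pi_0$ is an error only if some candidate has a true parameter $\theta\in F$. Let $o=\theta+(g/2,0)$, so that $(o,\infty)\in\mathcal T_0$. The mean of $\theta$ exceeds each $\mu_i$, $i\ge1$, by at least $g/2$. Passing from $\theta$ to $o$ thus at most doubles the difference of means. By (4) and the inequality $\cosh2x-1\ge4(\cosh x-1)$,
$$\rho(\theta_i,\theta)\ge\rho(\theta_i,o)/2>2^{-r_i}/4.$$
Also, $\rho(\theta_i,\theta)\ge y_i$. Lemma 5(b) applies with $\mathcal D=\{1,\dots,k\}$. So Match returns on this candidate with probability at most $\alpha/100$, which gives the error bound.

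### 4.3 Proof of Theorem 3 (selecting a candidate)

Suppose that the chosen term is $\Phi_{\mathcal M}$, and let $m=|\mathcal M|$. Put $\kappa=1$ and
$$y_i=\min_{j\in\mathcal M}\max\{\rho(\theta_i,\theta_j),\,2^{-\ell_j}/8\}.$$
If $i$ has level $r$ for $(\theta_j,\ell_j)$, then either $r=\ell_j$ or $\rho(\theta_i,\theta_j)>2^{-r-1}$. In both cases,
$$\max\{\rho(\theta_i,\theta_j),\,2^{-\ell_j}/8\}\ge2^{-r}/8. \tag{13}$$
Together with (5) and (7), this gives $T_i\le C\tau_i$.

Let $h=\mu_0+g/2$ and $f_i=D_h(\theta_i)$. For $j\in\mathcal M$,
$$f_j\ge\operatorname{arsinh}(d_j/(2\sigma_j))\ge\tfrac38\,2^{-\ell_j}.$$
Call $i$ *promising* if $\rho(\theta_i,\theta_j)<2^{-\ell_j}/8$ for some $j\in\mathcal M$. For any such pair, $\frac23f_j\le f_i\le\frac43f_j$, because $D_h$ is 1-Lipschitz. Also, $\tau_i\ge4^{\ell_j}$ by (7). Writing $w_i=1+1/\psi(f_i)$ and using (5), we obtain for every promising $i$
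$$w_i\le C\tau_i,\qquad\frac{\log(1/\alpha)}{\psi(f_i)}\le C\Phi. \tag{14}$$

After the check, make attempts $n=1,2,\dots$ as in Figure 4.

> Repeat $\lceil4k/m\rceil$ times:
>
> 1. Draw a candidate uniformly at random. Run Match on it, and let $i$ be the returned index. If $i$ is not promising, go on to the next draw.
> 2. Charge $w_i$ to this attempt. If its charges now exceed $A_3\Phi$, abandon the attempt.
> 3. With $\theta$ denoting the true parameter of the drawn candidate, run Ladder with
> $$\phi=\frac{2D_h(\theta)}{f_i},\qquad\gamma=\frac18,\qquad\beta=\frac{\alpha2^{-n-2}w_i}{A_3\Phi}.$$
> If Ladder accepts, select the drawn candidate.

**Figure 4: Attempt $n$ of the forecast procedure**

An $(\epsilon,\beta')$-estimate of $\phi$ is obtained by locating the candidate within $\epsilon f_i/2$ with error probability $\beta'$. By (5), each step $l\le L$ of Ladder takes at most $B2^l$ samples, where $B=Cw_i$. We choose the least $L\ge0$ for which the last step takes at most $B2^{L+1}$ samples.

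*Error probability.* A candidate that is not better than the standard has true mean at most $h$, so $\phi\le0$. The values of $\beta$ used in attempt $n$ add up to at most $\alpha2^{-n-2}$. By Lemma 3, a wrong candidate is accepted in some attempt with probability at most $\alpha/4$.

*Cost of an attempt.* From here on, suppose that the forecast is right. By Lemma 5(a), the expected number of samples that Match takes over all draws of an attempt is at most
$$\lceil4k/m\rceil\cdot\frac Ck\sum_i\tau_i\le C\Phi.$$
A run of Match that returns $i$ has taken at least $\tau_i$ samples. By (14), the expected total charge is therefore also at most $C\Phi$.

The last step of a Ladder takes at most
$$C\Big(\frac{\log(1/\alpha)}{\psi(f_i)}+w_i\Big(n+\log\frac{A_3\Phi}{w_i}\Big)\Big)\le Cn\Phi$$
samples, by (14) and $w_i\le A_3\Phi$. Hence $B2^L\le Cn\Phi$. At most one Ladder accepts, so Lemma 3 bounds the expected cost of attempt $n$ by $Cn\Phi$.

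*Success of an attempt.* Suppose that the drawn candidate has parameter $\theta_j$ with $j\in\mathcal M$. By (13), Lemma 5(b) applies to the target $(\theta_j,\ell_j)$ and the set $\mathcal D=\{i:\rho(\theta_i,\theta_j)\ge2^{-\ell_j}/8\}$. With probability at least $0.99$, Match returns an index $i\notin\mathcal D$. This index is promising, and $\phi=2f_j/f_i\ge1$. Ladder then accepts with probability at least $3/4$.

If abandonment is ignored, each draw thus succeeds with probability at least $m/(2k)$, and all draws fail with probability at most $e^{-2}$. Our bound on the expected total charge does not depend on $A_3$. For large $A_3$, Markov's inequality bounds the probability of abandonment by $1/4$. Each attempt therefore selects a candidate with probability at least $1/2$. The expected total cost is at most $\sum_n2^{1-n}Cn\Phi\le C\Phi$.

This completes the proofs of Theorems 3 and 1. ∎

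## 5. CONSEQUENCES

We now evaluate the formula in several cases. We repeatedly use $\sum_{n\ge0}\exp(-2\cdot4^n)<0.14$.

### 5.1 The screening cost is almost a sum

Let $s_i$ be the largest level of candidate $i$ over the targets in $\mathcal T$, where $\mathcal T$ is one of the families in Section 2.1.3. Let $H=\sum_i4^{s_i}$. Then
$$H\le\Gamma(\mathcal T)\le CH\log\log(16k). \tag{15}$$
The first inequality follows from (7). For the second, take $\tau_i=2H/k+C4^{s_i}\log\log(16k)$. The terms of (6) with $4^r\le H/k$ add up to less than $0.14$, and those with $4^r>H$ vanish. At most $1+\log_4k$ terms remain, and each is at most $(\log(16k))^{-C}$.

Both ends of (15) occur with the same standardized gaps. For $r=1,\dots,R$, take a group of $4^{R-r}$ candidates with $(\delta-d_i)/\sigma_i=2^{-r}$. For $\mathcal T_0$, we have $s_i=r$ in group $r$, so $H=R4^R$, while $k<4^R$.

Suppose first that all standard deviations equal $\sigma$. Let $x_r$ be the minimum of $\tau_i4^{-r}$ in group $r$. The target at $(\mu_0+\delta,\sigma)$ forces $\sum_re^{-x_r}\le1/e$. Jensen's inequality gives $\Gamma(\mathcal T_0)\ge H\log R$.

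Suppose instead that group $r$ has standard deviation $\sigma e^{2r}$. Then a ball of radius $1/2$ meets at most one group. The choice $\tau_i=2\cdot4^{s_i}$ is feasible, and $\Gamma(\mathcal T_0)\le2H$.

### 5.2 Variances can change the optimum by a factor of order $k$

Let $k\ge2$ and $\sigma_0=\sigma\ge k^2\delta$. Let candidate $j$ have mean $\mu_0+\delta$, and let all other candidates have mean $\mu_0$. Then $\Phi=\Phi_{\{j\}}$.

If every $\sigma_i$ equals $\sigma$, each candidate has level at least $\ell_j-1$, and $\tau_i=2\cdot4^{\ell_j}$ is feasible. Hence
$$\mathrm{Opt}(I)=\Theta\big((k+\log(1/\alpha))\,\sigma^2/\delta^2\big).$$

Now let $\sigma_i=\sigma e^{i/k}$, and call this instance $I_j$. Distinct candidates are at distance at least $1/k$. The choice $\tau_j=2\cdot4^{\ell_j}$, with $\tau_i=2k^2$ for $i\ne j$, is feasible. Since $k^3\le\sigma^2/\delta^2$,
$$\mathrm{Opt}(I_j)=\Theta\big(\log(1/\alpha)\,\sigma^2/\delta^2\big).$$
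The means are unchanged and every candidate has become noisier. Yet, for fixed $\alpha$, the optimum has dropped by a factor of order $k$.

### 5.3 No single algorithm is optimal on every instance

**THEOREM 4.** *Let $k\ge2$. For every valid algorithm, there is an instance $I$ on which $\mathbb E[N]$, averaged over relabelings, is at least $k\,\mathrm{Opt}(I)/(C\log(1/\alpha))$.*

PROOF. Symmetrize the algorithm, and let $T$ be eight times its largest expected sample size on $I_1,\dots,I_k$. The event $F_j=\{\pi=\pi_j,\ N\le T\}$ has probability at least $5/8$ under $I_j$.

Let $I_0$ have the same variances and all means equal to $\mu_0$. Cut the run off after $\lfloor T\rfloor$ samples. By (11) and Pinsker's inequality,
$$\frac58\le{\Pr}_{I_0}(F_j)+\frac{\delta}{2\sigma}\sqrt{\mathbb E_{I_0}[N_j]}.$$
The events $F_j$ are disjoint, so averaging over $j$ gives $\frac58\le\frac12+\frac\delta{2\sigma}\sqrt{T/k}$. Thus $T\ge k\sigma^2/(16\delta^2)$. Comparing this with $\mathrm{Opt}(I_j)$ proves the claim. ∎

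## 6. CONCLUSION

For independent normal samples and $\alpha\le1/4$, we have determined the instance-wise cost of the guarantee of [14] up to absolute constants, with all means and variances unknown. The cost has two parts. One confirms the answer and is proportional to $\log(1/\alpha)$. The other screens the candidates and depends on how their parameters are arranged in the hyperbolic plane.

Attaining this cost on a given instance requires prior information in general. Without it, **Sweep** is worst-case optimal up to a constant whenever the average variance is at least $\delta^2$. Our constants are large, and we have not tested the algorithms numerically. It remains open how much of the benefit of a forecast can be learned from earlier iterations of a local search.

## APPENDIX: PROOF OF LEMMAS 1–5

We use Rosenthal's inequality in the following form.

**PROPOSITION 1.** [8, Theorem 2.12] *If $Y_1,\dots,Y_t$ are martingale differences for a filtration $(\mathcal F_m)$, then*
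$$\mathbb E\Big[\Big(\sum_mY_m\Big)^4\Big]\le C\,\mathbb E\Big[\Big(\sum_m\mathbb E[Y_m^2\mid\mathcal F_{m-1}]\Big)^2\Big]+C\sum_m\mathbb E[Y_m^4].$$

We also need a local estimate. Let $\rho(\theta,\theta')\le\Delta\le1$, and let $\xi$ be the log-likelihood ratio of $\theta'$ to $\theta$ at one sample from $\theta$. Then
$$|\mathbb E[\xi]|=\mathrm{KL}(\theta\|\theta')\le C\Delta^2,\qquad\mathbb E[\xi^4]\le C\Delta^4. \tag{16}$$
To see this, use affine invariance to take $\theta=(0,1)$ and $\theta'=(m,s)$. Then $1/e\le s\le e$, and $m^2+(s-1)^2\le C\Delta^2$ by (4). The variable $\xi=-\log s-(Z-m)^2/(2s^2)+Z^2/2$ is a quadratic polynomial in a standard normal $Z$, with coefficients $O(\Delta)$. Its mean, $\frac12-\log s-(1+m^2)/(2s^2)$, vanishes together with its gradient at $(m,s)=(0,1)$.

### Proof of Lemma 1

Consider the successive samples that the algorithm takes from one or two specified candidates. Include all other lists, and the random choices of the algorithm, in the initial $\sigma$-field. Let $n$ be the total number of these samples, capped at $t$. It is a bounded stopping time. Let $\Lambda$ be the log-likelihood ratio of the first $n$ samples for a change that moves each specified candidate by a distance of at most $\Delta$.

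By (16), $\Lambda$ is the sum of a drift of size at most $C\Delta^2t$ and a stopped martingale $M$. Proposition 1 gives
$$\mathbb E[M^4]\le C\Delta^4(\mathbb E[n^2]+\mathbb E[n])\le C\Delta^4\mathbb E[n^2].$$
Apply Markov's inequality to $M^4$, and use $\Delta\sqrt t\le1+\Delta^2t$. For large $A$, we obtain
$$\Pr(e^\Lambda<1/G)\le\frac{\mathbb E[n^2]}{2t^2}. \tag{17}$$

(a) Take $n=\min\{t,N_i\}$. Combine (17) with $\Pr(N_i\ge t)\le u_i(t)$.

(b) Use the same $n$, and apply (17) in the changed instance to the reverse change. With primes denoting the changed instance,
$$\mathbb E'[n^2]\le t^2{\Pr}'(e^\Lambda<1/G)+G\,\mathbb E'[e^\Lambda n^2]\le\tfrac12\mathbb E'[n^2]+G\,\mathbb E[n^2].$$

(c) Assume $i\ne j$, and let the change exchange $\theta_i$ and $\theta_j$. Write $n=\min\{t,N_i+N_j\}=n_i+n_j$, where $n_i$ of the first $n$ samples come from $\pi_i$. Symmetry gives $\mathbb E[e^\Lambda n_j^2]=\mathbb E[n_i^2]$. By (17) and $n^2\le2n_i^2+2n_j^2$,
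$$\mathbb E[n^2]\le\tfrac12\mathbb E[n^2]+2(1+G)\mathbb E[n_i^2].$$
The first claim follows, since $\min\{t,N_j\}\le n$ and $n_i\le\min\{t,N_i\}$.

For the second claim, the exchange has no effect until one of the two candidates is sampled. By symmetry, they are equally likely to be the first of the two to be sampled. Hence $u_i(1)\ge\frac12\Pr(N_i+N_j\ge1)\ge\frac12u_j(1)$. ∎

### Proof of Lemma 2

Let $v_i(t)=\mathbb E[\min\{1,N_i/t\}^{3/2}]$, so that $v_i\ge u_i$. Let $t_i=t_i(\lambda)$ be the least $t\in\{1,4,16,\dots\}$ with $v_i(t)<\lambda/10$. For each $\lambda$ in the given set, $u_i(1)\ge\lambda$. Hence $t_i\ge4$ and $\lambda\le10v_i(t_i/4)$. Grouping the values of $\lambda$ by $t_i(\lambda)$ and summing geometric series gives
$$\sum_\lambda\lambda\,t_i(\lambda)\le80\sum_{r\ge0}4^rv_i(4^r)\le80\Big(\frac43+2\Big)\mathbb E[N_i].$$
It therefore suffices to show, for each fixed $\lambda$, that $\tau_i=Ct_i$ is feasible for $\mathcal T^{(\lambda)}$.

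Fix a target $(o,\ell)\in\mathcal T^{(\lambda)}$. For $1\le r\le\ell$, let $x_r$ be the minimum of $t_i4^{-r}$ over the candidates with $\rho(\theta_i,o)\le2^{-r}$, and let $a_r$ attain it. Put $x_r=\infty$ if there is no such candidate. The family is $\lambda$-explored, so $x_r>1$. We claim that
$$|\{r:x_r\le x\}|\le e^{Cx}\qquad\text{for all }x\ge1. \tag{18}$$
Given (18), we have $\sum_re^{-C'x_r}\le\sum_{n\ge1}e^{C(n+1)-C'n}\le1/e$ for a large absolute $C'$. This is (6) for $\tau_i=C't_i$.

To prove (18), assume that the set is nonempty. Let $s$ be its least member, and let $p=a_s$. Let $Q$ be the law of the run when $\theta_p$ is replaced by $o$. By Lemma 1(b),
$$Q(N_p\ge t_p)\le2e^{2Ax}u_p(t_p)\le e^{2Ax}\lambda/5. \tag{19}$$

At most $1+4\log_4x$ members $r$ of the set have $4^r<x^44^s$. Consider any other member $r$. Put $a=a_r$ and $W_r=[4^r/x^3,\ x4^r]$. Then $W_r\subseteq[t_p,\infty)$. Also $a\ne p$, because $t_a>4^r\ge t_p$.

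When $N_a<4^r/x^3$, we have
$$(N_a/4^r)^2\le x^{-3/2}(N_a/4^r)^{3/2}\le(N_a/t_a)^{3/2}\le1.$$
These outcomes contribute less than $\lambda/10$ to $u_a(4^r)$, which is at least $\lambda$. Hence
$$\Pr(N_a\ge4^r/x^3)\ge0.9\lambda.$$

Now make two changes at once: give candidate $a$ the parameter $o$, and give candidate $p$ the parameter $\theta_a$. The distances moved are at most $2^{-r}$ and $2^{1-s}\le1$, respectively. Apply Lemma 1(a) to candidate $a$ with $t=t_a\le x4^r$, and to candidate $p$ with $t=t_p\le x4^s$. The two exceptional events have total probability at most $0.4\lambda$. So, with probability at least $\lambda/2$, we have $N_a\in W_r$ and the likelihood ratio of the double change is at least $e^{-A(2+5x)}\ge e^{-7Ax}$.

The doubly changed instance is the instance defining $Q$, with the labels $a$ and $p$ exchanged. By symmetry,
$$Q(N_p\in W_r)\ge e^{-7Ax}\lambda/2. \tag{20}$$

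Any number lies in at most $1+4\log_4x$ of the intervals $W_r$. Sum (20) over $r$ and compare with (19). The factor $\lambda$ cancels, and the number of these $r$ is at most $(1+4\log_4x)e^{9Ax}$. This proves (18). ∎

### Proof of Lemma 3

The intervals $[c_l-\epsilon_l,c_l+\epsilon_l]$ are adjacent and descend from $1$. They stay above $1/2$, since $2\sum_l\epsilon_l=\pi^2/48$. The two error bounds follow from the accuracy of the estimates.

Let $l^*$ be the first $l\le L$ with $\phi\ge c_l-\epsilon_l$, and let $l^*=L+1$ if there is none. Each step before $l^*$ is passed with probability at most $1/4$. The steps up to and including $l^*$ therefore cost at most $\sum_{l\ge1}B2^l4^{1-l}=4B$ in expectation.

If $l^*\le L$, then $\phi\ge1/2$, and $\phi\ge c_l+\epsilon_l$ for all $l>l^*$. A test that passes step $l^*$ then accepts with probability at least $1/2$. Hence the later steps are reached with probability at most $2\Pr(\text{accept})$. Once reached, they cost at most $B2^{L+2}$ in expectation. ∎

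### Proof of Lemma 4

By affine invariance, take $\theta=(0,1)$. The density of $\hat\theta=(m,s)$ is proportional to $s^{n-2}e^{-n(m^2+s^2)/2}$. With respect to the hyperbolic area $dm\,ds/s^2$, it is therefore proportional to $e^{-n\mathrm{KL}(\hat\theta\|\theta)}$. The inequality $z-1\ge\log z$ gives
$$\mathrm{KL}(\hat\theta\|\theta)=\frac{m^2+s^2+1}{2}-1-\log s\ge\log\frac{m^2+s^2+1}{2s}=\psi(\rho(\hat\theta,\theta)).$$

The ball of radius $n^{-1/2}$ about $\theta$ has area at least $\pi/n$. By (16), the normalizing integral is thus at least $1/(Cn)$. A hyperbolic circle of radius $x$ has length $2\pi\sinh x$, so
$$\Pr(\rho(\hat\theta,\theta)\ge y)\le Cn\int_y^\infty\frac{\sinh x}{\cosh^nx}\,dx=\frac{Cn}{n-1}\,e^{-(n-1)\psi(y)}.\qquad∎$$

### Proof of Lemma 5

(a) If $t\ge T_i$, then $t\psi(y_i/2)\ge1/4$ by (5). By Lemma 4, each such round ends Match with probability at least $1-A_1e^{-A_2/4}\ge3/4$. The sample size doubles from round to round, so the expected total is at most $CT_i$.

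(b) Let $(o,\ell)$ be the target. Put $x_0=1$. For $1\le r\le\ell$, let $x_r$ be the minimum of $\tau_i4^{-r}$ over the candidates with $\rho(\theta_i,o)\le2^{-r}$, or $\infty$ if there are none. By (6), $x_r\ge1$ and $\sum_{r\ge0}e^{-x_r}\le2/e$.

Consider a round $t$ in which some $i\in\mathcal D$ has $T_i\le t$. Among these indices, take the $i$ for which $\theta_i$ is nearest to $\theta$. Write $\Delta=\rho(\theta_i,\theta)$ and $r=r_i$. By the triangle inequality, returning any index of $\mathcal D$ in this round requires $\rho(\hat\theta,\theta)\ge\Delta/2$. By Lemma 4 and (5), this has probability at most $A_1\exp(-A_2t\psi(\Delta)/4)$.

The assumption on $\mathcal D$ and the bound $t\ge T_i$ give
$$t\psi(\Delta)\ge\kappa,\qquad t\psi(\Delta)\ge\frac{\psi(1)}{64}\,t4^{-r},\qquad t4^{-r}\ge x_r.$$
For large $A_2$, the probability is therefore at most $e^{-\kappa}\exp(-t4^{-r})/200$. Summing over the rounds, where $t$ runs through powers of two, gives at most
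$$\frac{e^{-\kappa}}{200}\sum_{r\ge0}\ \sum_{t\ge x_r4^r}e^{-t4^{-r}}\le\frac{e^{-\kappa}}{100}\sum_{r\ge0}e^{-x_r}\le\frac{e^{-\kappa}}{100}.\qquad∎$$
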